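\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ET}{E^{\rm T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mi}{\mathbf{i}}
\newcommand{\mo}{\mathbf{o}}

\title{Anisotropic total variation denoising in $O(\log^2 n)$ Newton steps under two Gaussian noise models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We analyze a primal-dual path-following Newton method for the Lagrange optimality system of anisotropic
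total variation denoising on a square grid with $n$ pixels. The regularization parameter and the law of
the noise are fixed. We prove that, with high probability, the method finds the exact minimizer in
$O(\log^2 n)$ Newton steps followed by one active set step. The result holds for every clean image of
polynomially bounded amplitude if the noise is stationary Gaussian with spectral density at least a
multiple of $|\omega|^{-\theta}$, for an arbitrarily small $\theta>0$. For white Gaussian noise it holds
if, in addition, the clean image varies slowly outside a set of dimension less than two. Without noise,
the same method can need $\Omega(n^{1/6})$ steps. The proof bounds the number of steps by the size of
the plateaus of the minimizer, and shows that in both noise models this size has an exponential tail.
\end{abstract}

\section{Introduction}
In this paper we ask how many Newton steps it takes to solve the total variation denoising problem
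\begin{equation}\label{min}
 \min_{x\in\R^V}\ \tfrac12\|x-y\|^2+\phi(Ex),\qquad \phi(z)=\alpha\|z\|_1,
\end{equation}
where $V=\{1,\dots,N\}^2$ is a grid of $n=N^2\ge4$ pixels, $y$ is the observed image, $\alpha>0$, and
$E$ maps an image to its differences along the horizontal and vertical edges. This is the anisotropic
form of the model of Rudin, Osher and Fatemi \cite{ROF}. We denote its unique solution by $\bar x$.

Jin and Takeuchi \cite{JT} characterized the solutions of problems $\min f(x)+\phi(Ex)$ by the
\emph{Lagrange optimality system}. For \eqref{min} and any $c>0$ it is equivalent to
\begin{equation}\label{KKT}
 x-y+\ET\lambda=0,\qquad Ex-\operatorname{prox}_{\phi/c}(Ex+\lambda/c)=0 .
\end{equation}
They proved local superlinear convergence of a Newton method when $f$ is strongly convex, the proximity
operator is semismooth and $E$ is surjective. Globalization and a stopping criterion were left open.
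Image processing is among the applications that motivate their work, but their theorem does not cover
\eqref{min}: each cycle of the grid gives an element of $\ker\ET$.

Newton methods for total variation go back at least to Chan, Golub and Mulet \cite{CGM} and Ito and
Kunisch \cite{IK}. Hinterm\"uller and Kunisch \cite{HK} proved local superlinear convergence for a
regularized problem; see \cite{BK} for a recent method built on proximity operators. A local rate does
not bound the number of steps as $n$ grows, as the behavior of active set methods on obstacle problems
shows \cite{PH}. The global bounds known to us all contain a power of $n$. Interior point methods need
$O(\sqrt n\log(1/\varepsilon))$ steps \cite{GY,Wright}, and the method of Chin, M\k{a}dry, Miller and
Peng \cite{CMMP} solves about $n^{1/3}\operatorname{poly}(1/\varepsilon)$ linear systems. For the
related class of nonnegative quadratic programs with M-matrices, Vladu \cite{Vladu} obtained about
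$n^{1/3}$ interior point steps. Random perturbation of the data, in the sense of smoothed analysis
\cite{ST}, has been used to control the logarithmic factor in interior point bounds, but the power of
$n$ remained \cite{DST}. Problem \eqref{min} can also be solved by maximum flow algorithms
\cite{Hochbaum,CD}; our subject is the number of Newton steps.

We show that the noise in the data removes the power of $n$. Let $y=g+\xi$, where $g$ is a
deterministic clean image and $\xi$ is the noise. Fix $\sigma>0$ and $0<\theta\le1$. We consider two
models.
\begin{itemize}
\item[(N1)] The image $g$ is arbitrary. The noise is the restriction to $V$ of a centered stationary
Gaussian field on $\Z^2$ whose spectral density satisfies $\Psi(\omega)\ge\sigma^2(\pi/|\omega|)^\theta$
on $[-\pi,\pi]^2$.
\item[(N2)] The $\xi_i$ are independent $N(0,\sigma^2)$ variables. The set $\Sigma$ of pixels $i$ that
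have a neighbor $j$ with $|g_i-g_j|>\varrho$ satisfies $|\Sigma\cap B(v,r)|\le Kr^{2-\theta}$ for all
$v\in V$ and $r\ge1$.
\end{itemize}
Here $B(v,r)$ is the square of radius $r$ about $v$, the constant $K$ is arbitrary, and
$\varrho=\varrho(\alpha,\sigma,\theta,K)>0$ is fixed in Proposition~\ref{prop:interval}. Model (N1)
includes white noise with an arbitrarily weak flicker component. Model (N2) includes finely sampled
piecewise smooth images in white noise, cf.\ Example~\ref{ex:cartoon}.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $\|g\|_\infty\le n$, and assume {\rm(N1)} or {\rm(N2)}. There is a constant $C$,
depending only on $\alpha,\sigma,\theta,K$ and the variance of the noise, such that with probability at
least $1-1/n$ the iterates of Algorithm~\ref{alg}, in exact arithmetic, have the following properties.
\begin{itemize}
\item[{\rm(a)}] $\|x^k-\bar x\|_\infty\le\varepsilon$ for all $\varepsilon\in(0,1)$ and all
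$k\ge C\log n\,\log(n/\varepsilon)$.
\item[{\rm(b)}] For all $k\ge C\log^2n$, the active set step \eqref{round} applied to $x^k$ returns $\bar x$.
\end{itemize}
\end{theorem}

Algorithm~\ref{alg} is a long-step path-following method of standard type \cite{KMY,Wright}. It uses no
information about the noise, and it comes with a computable error bound. Its linear systems have the
form of those in \cite{JT}. The noise cannot be omitted from the theorem: on some noiseless images the
algorithm needs $\Omega(n^{1/6})$ steps (Proposition~\ref{prop:lower}).

The proof has two parts. The first shows that the plateaus of $\bar x$, familiar as the staircasing
effect, have exponentially decaying size distribution, however large $\alpha/\sigma$ is. The second is
deterministic. It shows that, after an initial phase, the step length is governed by the largest
plateau rather than by the whole image.

The first part draws on statistical mechanics. Level sets of $\bar x$ solve minimum cut problems
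\cite{Hochbaum,CD}, so for noisy data they are ground states of a random field Ising model. Following
the heuristic of Imry and Ma \cite{IM}, Ding and Xia \cite{DX} and Aizenman, Harel and Peled \cite{AHP}
proved exponential decay of correlations for this model in the plane, for an independent field with
constant mean. Lemmas~\ref{lem:flux}, \ref{lem:ring} and \ref{lem:step} adapt the perturbation argument
of Ding and Xia, and for (N2) we also quote the theorem of \cite{AHP}. These works rely on lattice
symmetries, which a clean image destroys. We use instead the low frequencies of the noise in (N1), and
the small area of $\Sigma$ in (N2).

Section~\ref{sec:prox} contains deterministic facts on the proximity operator of the total variation.
Section~\ref{sec:plateau} bounds the plateaus. Section~\ref{sec:newton} presents the Newton method,
proves Theorem~\ref{thm:main}, and ends with two examples.

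\subsection{Notations}
The Euclidean norm is $\|\cdot\|$. For pixels and frequencies $|\cdot|$ is the maximum norm, and for
sets it is the cardinality. We put $B(v,r)=\{i\in V:|i-v|\le r\}$. The number of edges between disjoint
sets $S$ and $S'$ is $e(S,S')$. Products, quotients and inequalities of vectors are componentwise, and
$\log$ is the natural logarithm. Spectral densities are integrable, and are normalized so that white
noise of variance $\sigma^2$ has density $\sigma^2$.

\section{The proximity operator of the total variation}\label{sec:prox}
For $\Lambda\subset V$ and $f\in\R^\Lambda$, let $T_\Lambda(f)$ be the solution of \eqref{min} on the
subgraph induced by $\Lambda$, with data $f$. By \eqref{KKT}, $x=T_\Lambda(f)$ if and only if there are
numbers $\lambda_{ij}=-\lambda_{ji}$, for neighbors $i,j\in\Lambda$, such that
\begin{equation}\label{flux}
 x_i+\sum_j\lambda_{ij}=f_i,\qquad |\lambda_{ij}|\le\alpha,\qquad \lambda_{ij}=\alpha\ \text{ if }x_i>x_j .
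\end{equation}

\begin{definition}
For $i\in\Lambda$, let $b_i$ be the number of neighbors of $i$ in $V\setminus\Lambda$. The
\emph{extreme local solutions} and the \emph{undecided set} at a level $t\in\R$ are
\begin{equation*}
 x^\pm_\Lambda(y)=T_\Lambda(y|_\Lambda\pm\alpha b),\qquad
 U_\Lambda(y)=\{i\in\Lambda: x^-_\Lambda(y)_i<t<x^+_\Lambda(y)_i\}.
\end{equation*}
We suppress $t$ in the notation. All estimates below are uniform in $t$.
\end{definition}

The next properties are well known, cf.\ \cite{CD}. We include the short proof.
\begin{proposition}\label{prop:basic}
Let $\Lambda\subset\Lambda'\subset V$.
\begin{itemize}
\item[{\rm(a)}] $T_\Lambda$ preserves order and commutes with the addition of constants.
\item[{\rm(b)}] On $\Lambda$ we have
$x^-_\Lambda\le x^-_{\Lambda'}\le\bar x\le x^+_{\Lambda'}\le x^+_\Lambda$. In particular
$U_{\Lambda'}\cap\Lambda\subset U_\Lambda$.
\item[{\rm(c)}] The set $\{T_\Lambda(f)>t\}$ minimizes
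$\alpha\,e(S,\Lambda\setminus S)-\sum_{i\in S}(f_i-t)$ over $S\subset\Lambda$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $f\le f'$, with solutions $(x,\lambda)$ and $(x',\lambda')$ of \eqref{flux}, and let $S=\{x>x'\}$.
For neighbors $i\in S$ and $j\notin S$ we have $x_i-x_j>x'_i-x'_j$, hence
$\lambda_{ij}\ge\lambda'_{ij}$. Summing \eqref{flux} over $S$ gives $\sum_S(x_i-x_i')\le0$, so $S$ is
empty. The claim about constants is immediate. This proves (a).

By \eqref{flux}, the restriction of $x^\pm_{\Lambda'}$ to $\Lambda$ equals $T_\Lambda(f)$ for some $f$
between $y-\alpha b$ and $y+\alpha b$. Since $\bar x=x_V^\pm$, (b) follows from (a).

The function in (c) equals $\sum_{i\in S,\,j\notin S}(\alpha-\lambda_{ij})-\sum_{i\in S}(x_i-t)$, and
$S=\{x>t\}$ minimizes both terms.
\end{proof}

If a set stays undecided when the data are raised, then it satisfies an isoperimetric inequality.
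\begin{lemma}\label{lem:flux}
Let $y\le y'$ and $A=U_\Lambda(y)\cap U_\Lambda(y')$. Every nonempty $S\subset A$ satisfies
\begin{equation*}
 \sum_{i\in S}(y'_i-y_i)<2\alpha\Big(\sum_{i\in S}b_i+e(S,A\setminus S)\Big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $x=x^+_\Lambda(y)$ and $x'=x^-_\Lambda(y')$, with multipliers $\lambda$ and $\lambda'$. By
Proposition~\ref{prop:basic}(a), $A=\{x>t>x'\}$. Subtracting the two systems \eqref{flux} and summing
over $S$ gives
\begin{equation*}
 \sum_S(y_i'-y_i)+\sum_S(x_i-x_i')
 =2\alpha\sum_Sb_i+\sum_{i\in S,\ j\in\Lambda\setminus S}(\lambda'_{ij}-\lambda_{ij}).
\end{equation*}
The second sum on the left is positive. Each term of the last sum is at most $2\alpha$. If $j\notin A$,
then either $x_j\le t<x_i$ and $\lambda_{ij}=\alpha$, or $x'_j\ge t>x'_i$ and $\lambda'_{ij}=-\alpha$.
In both cases the term is nonpositive.
\end{proof}

Hence a small increase of the data on a ring outweighs all influence from outside the ring. From now on
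$\ell$ is an integer so large that $(1+3\ell^{-1}\log\ell)^\ell>(2\ell+1)^2$, and
\begin{equation*}
 \Delta=24\alpha\,\ell^{-1}\log\ell .
\end{equation*}
For a pixel $v$ and $j\ge0$ we put
\begin{equation*}
 r_j=10j\ell,\qquad \Lambda_j=B(v,r_j),\qquad W_j=\{i\in V: r_j-4\ell\le|i-v|\le r_j-2\ell\}.
\end{equation*}

\begin{lemma}\label{lem:ring}
Let $j\ge1$ and $y\le y'$, and suppose that $y'-y\ge\Delta$ on $W_j\cap U_{\Lambda_j}(y)$. Then
$v\notin U_{\Lambda_j}(y)\cap U_{\Lambda_j}(y')$.
\end{lemma}
\begin{proof}
Call the intersection $A$, and suppose that $v\in A$. Lemma~\ref{lem:flux}, applied to the connected
component of $v$ in $A$, shows that this component contains a pixel $i$ with $b_i>0$. Such a pixel has
$|i-v|=r_j$. Hence $A$ also contains a pixel $u$ with $|u-v|=r_j-3\ell$.

Let $S_k$ be the set of pixels reached from $u$ by at most $k$ steps inside $A$. For $k\le\ell$ we have
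$S_k\subset W_j$, and $b=0$ on $S_k$. Lemma~\ref{lem:flux} gives
$\Delta|S_k|\le8\alpha(|S_{k+1}|-|S_k|)$. Therefore
$|S_\ell|\ge(1+\Delta/(8\alpha))^\ell>(2\ell+1)^2$, which contradicts $S_\ell\subset B(u,\ell)$.
\end{proof}

\section{The plateaus of the solution}\label{sec:plateau}
\begin{definition}
For $\tau\ge0$, a \emph{$\tau$-plateau} is a connected component of the graph on $V$ formed by the edges
$e$ with $|(E\bar x)_e|\le\tau$. We denote by $s(\tau)$ the largest number of pixels in a $\tau$-plateau.
\end{definition}

In this section we show that $s(\tau)=O(\log n)$ with high probability, for a fixed $\tau>0$. We first
estimate the probabilities $m_j=\PP(v\in U_{\Lambda_j}(y))$.

\begin{lemma}\label{lem:step}
Let $j\ge1$, $W\subset W_j$ and $\rho_0>0$. Suppose that $y=y^0+Z\rho$, where $Z$ is standard normal and
independent of $y^0$. Suppose that the deterministic vector $\rho\ge0$ vanishes on $\Lambda_{j-1}$ and is
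at least $\rho_0$ on $W$. Then
\begin{equation*}
 m_j\le\frac{\Delta}{\rho_0}\,m_{j-1}+\sum_{i\in W_j\setminus W}\PP\big(i\in U_{\Lambda_j}(y)\big).
\end{equation*}
\end{lemma}
\begin{proof}
Given $y^0$, the set $\mathcal Z=\{z\in\R: v\in U_{\Lambda_j}(y^0+z\rho)\}$ is an interval, by
Proposition~\ref{prop:basic}(a). By Proposition~\ref{prop:basic}(b) it is empty unless
$v\in U_{\Lambda_{j-1}}(y^0)=U_{\Lambda_{j-1}}(y)$, an event of probability $m_{j-1}$.

Suppose that $Z\in\mathcal Z$ and that $U_{\Lambda_j}(y)$ misses $W_j\setminus W$. Then
$Z+\Delta/\rho_0\notin\mathcal Z$ by Lemma~\ref{lem:ring}. So $Z$ lies in an interval of length
$\Delta/\rho_0$ that ends at $\sup\mathcal Z$. Given $y^0$, this has probability at most $\Delta/\rho_0$.
\end{proof}

For (N2) we need the zero temperature case of the following theorem; see also \cite{DX} for $h=0$. We
state it for squares, which is equivalent to the statement for balls of the graph distance by
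monotonicity in the domain.
\begin{theorem}[{\cite[Thm.~1.1]{AHP}}]\label{thm:AHP}
Let $h\in\R$, let the $\xi_i$ be independent $N(0,\sigma^2)$ variables, and let
$B=\{i\in\Z^2:|i|\le r\}$. Let $\chi^\pm\in\{-1,1\}^{\Z^2}$ be the almost surely unique minimizers of
\begin{equation*}
 -\alpha\sum_{\text{edges }\{i,j\}\text{ meeting }B}\chi_i\chi_j-\sum_{i\in B}(h+\xi_i)\chi_i
\end{equation*}
subject to $\chi=\pm1$ outside $B$. Then $\PP(\chi^+_0\ne\chi^-_0)\le C_0e^{-c_0r}$, where
$C_0,c_0>0$ depend only on $\alpha/\sigma$.
\end{theorem}

Let $B(i,r)$ contain no pixel of the border of $V$, and suppose that $g$ is constant on it. Put
$h=g_i-t$ and $S=\{\chi=1\}\cap B(i,r)$. Up to an additive constant, the energy above is twice the
function in Proposition~\ref{prop:basic}(c) with $f=y\pm\alpha b$. So $i\in U_{B(i,r)}$ implies that the
two minimizers differ at $i$. Now the total variation distance between $N(g,\sigma^2I)$ and
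$N(g',\sigma^2I)$ is at most $\|g-g'\|/\sigma$. For such a square and a general $g$ we thus obtain
\begin{equation}\label{flat}
 \PP\big(i\in U_{B(i,r)}(y)\big)\le C_0e^{-c_0r}+\frac{2r+1}{\sigma}\max_{k\in B(i,r)}|g_k-g_i| .
\end{equation}

For (N1) we split the noise. Let $\zeta,\zeta'$ be independent standard white noises on $\Z^2$, and put
\begin{equation}\label{split}
 \xi'_i=\frac{\sigma}{\sqrt2}\,\zeta_i+\frac{\sigma\ell^{\theta/2}}{\sqrt2\,(2\ell+1)^2}\sum_{|k-i|\le\ell}\zeta'_k .
\end{equation}
The transfer function of the average over a square of radius $\ell$ is a product of two normalized
Dirichlet kernels. Its square is at most
$\min\{1,\pi/(\ell|\omega|)\}^2\le(\pi/(\ell|\omega|))^\theta$. Hence the spectral density of $\xi'$ is
at most $\sigma^2(\pi/|\omega|)^\theta\le\Psi(\omega)$. It follows that $\xi$ has the law of
$\xi'+\xi''$, with $\xi''$ an independent Gaussian field. We condition on $\xi''$ and absorb it into
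$g$. This is permitted because the estimates of this section for (N1) are uniform over all $g\in\R^V$.
\emph{For the rest of the section, in case {\rm(N1)} the noise is \eqref{split}.}

We put
\begin{equation*}
 J=\lceil18/\theta\rceil,\qquad L=10J\ell,\qquad \eta=\sigma L^{-7},\qquad
 I_v=\big[x^-_{B(v,L)}(y)_v,\ x^+_{B(v,L)}(y)_v\big].
\end{equation*}
The interval $I_v$ contains $\bar x_v$. In both models it depends only on the underlying white noise
variables within distance $2L$ of $v$.

\begin{proposition}\label{prop:interval}
Let $\ell$ be sufficiently large in terms of $\alpha/\sigma$, $\theta$ and $K$. Assume {\rm(N1)}, or
{\rm(N2)} with $\varrho=\sigma\ell^{-10}$. Then
\begin{equation*}
 \PP\big(\dist(t,I_v)\le\eta\big)\le L^{-5}\qquad\text{for all }v\in V,\ t\in\R .
\end{equation*}
\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{rec}
 m_j\le\ell^{-\theta/3}m_{j-1}+\ell^{-7},\qquad 1\le j\le J .
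\end{equation}
The implied constants below depend only on $\alpha/\sigma$, $\theta$ and $K$.

In case (N1), let $\widetilde W=\{k\in\Z^2:r_j-5\ell\le|k-v|\le r_j-\ell\}$, and put
\begin{equation*}
 Z=|\widetilde W|^{-1/2}\sum_{k\in\widetilde W}\zeta'_k,\qquad \rho_i=\operatorname{Cov}(y_i,Z).
\end{equation*}
Then $y-Z\rho$ is independent of $Z$. By \eqref{split}, $\rho$ is nonnegative, vanishes on
$\Lambda_{j-1}$, and equals $\rho_0=\sigma\ell^{\theta/2}(2|\widetilde W|)^{-1/2}$ on $W_j$. Since
$|\widetilde W|=O(\ell^2)$, we have $\Delta/\rho_0=O(\ell^{-\theta/2}\log\ell)$.
Lemma~\ref{lem:step} with $W=W_j$ gives \eqref{rec}.

In case (N2), let $r=\lceil\log^2\ell\rceil$, and let $\Sigma'$ be the union of $\Sigma$ and the border
of $V$. Let $W$ be the set of pixels of $W_j$ within distance $r$ of $\Sigma'$. Since $r\le2\ell$ and
$\theta\le1$,
\begin{equation*}
 |W|\le(2r+1)^2|\Sigma'\cap\Lambda_j|\le(2r+1)^2(K+12)\,r_j^{2-\theta}.
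\end{equation*}
Take $Z=\sigma^{-1}|W|^{-1/2}\sum_W\xi_i$. Let $\rho$ be $\rho_0=\sigma|W|^{-1/2}$ on $W$ and zero
elsewhere. Then $\Delta/\rho_0=O(\ell^{-\theta/2}\log^3\ell)$. (If $W$ is empty, take $\rho=0$, an
auxiliary $Z$, and $\rho_0$ as large as needed.)

For $i\in W_j\setminus W$, the square $B(i,r)$ lies in $\Lambda_j$ and misses $\Sigma'$, so
$|g_k-g_i|\le2r\varrho$ on it. By Proposition~\ref{prop:basic}(b) and \eqref{flat}, the sum in
Lemma~\ref{lem:step} is $O(\ell^2e^{-c_0r}+r^2\ell^{-8})$. This gives \eqref{rec} again.

From \eqref{rec} and $m_0\le1$ we get $m_J\le\ell^{-6}+J\ell^{-7}$. If $\dist(t,I_v)\le\eta$, then either
$v\in U_{\Lambda_J}$ or an endpoint of $I_v$ is within $\eta$ of $t$. In both models $y$ has an
independent white component of variance at least $\sigma^2/2$. Condition on everything except the mean of
this component over $B(v,L)$. By Proposition~\ref{prop:basic}(a), each endpoint of $I_v$ is then normal,
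with density at most $(2L+1)/(\sigma\sqrt\pi)\le3L/\sigma$. The probability in question is therefore at
most $m_J+12L^{-6}$, which is at most $L^{-5}$ for large $\ell$.
\end{proof}

\begin{theorem}\label{thm:plateau}
Assume {\rm(N1)} or {\rm(N2)}. There are $\tau\in(0,\alpha]$ and $L$, depending only on
$\alpha,\sigma,\theta,K$, such that the $\tau$-plateau $P_v$ containing any given pixel $v$ satisfies
\begin{equation*}
 \PP(|P_v|\ge kL^2)\le e^{-k}\qquad\text{for all integers }k\ge122 .
\end{equation*}
\end{theorem}
\begin{proof}
Fix $\ell$ as in Proposition~\ref{prop:interval}, and so large that $16(80L^{-2})^{1/961}\le e^{-1}$.
This choice also fixes $\varrho$. Put $\tau=\min\{\alpha,\eta/(10L+1)^2\}$.

If $|u-u'|=5L$, then $I_u$ and $I_{u'}$ are independent. If two intervals are within distance $\eta$,
then the left endpoint of one of them is within $\eta$ of the other. Hence
$\PP(\dist(I_u,I_{u'})\le\eta)\le2L^{-5}$.

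Partition $\Z^2$ into blocks of $L\times L$ sites. Call a block \emph{bad} if it contains a pixel $u$
such that $\dist(I_u,I_{u'})\le\eta$ for some pixel $u'$ with $|u-u'|=5L$. A block is bad with
probability at most $L^2\cdot40L\cdot2L^{-5}=80L^{-2}$. This event depends only on the white noise within
distance $7L$ of the block. So the events are jointly independent for blocks whose indices are at mutual
distance at least $16$.

Suppose that $|P_v|\ge kL^2>(10L+1)^2$, and let $u\in P_v$. The plateau is not contained in $B(u,5L)$. So
it contains a simple path inside $B(u,5L)$ from $u$ to a pixel $u'$ with $|u-u'|=5L$. Along this path
$\bar x$ changes by at most $(10L+1)^2\tau\le\eta$. Since $\bar x_u\in I_u$ and
$\bar x_{u'}\in I_{u'}$, the block of $u$ is bad.

Thus all blocks that meet $P_v$ are bad, and the block of $v$ belongs to a connected set of exactly $k$
bad blocks. There are at most $16^k$ connected sets of $k$ blocks containing a given block, because each
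is traced by a walk of $2k-2$ steps. Each such set contains at least $k/31^2$ blocks at mutual distance
at least $16$. The probability is therefore at most $16^k(80L^{-2})^{k/961}\le e^{-k}$.
\end{proof}

\section{Newton method for the Lagrange optimality system}\label{sec:newton}
In this section we state the method, bound its number of steps in terms of $s(\tau)$, and give two
examples.

\subsection{The algorithm}
The second equation of \eqref{KKT} holds if and only if $\|\lambda\|_\infty\le\alpha$ and $Ex=p-q$ for
some $p,q\ge0$ with $(\alpha-\lambda)p=(\alpha+\lambda)q=0$. Write $a=\alpha-\lambda$ and
$a'=\alpha+\lambda$. For $\mu>0$ we relax \eqref{KKT} to
\begin{equation}\label{nbhd}
 x+\ET\lambda=y,\quad Ex=p-q,\quad a,a',p,q>0,\quad
 \tfrac\mu2\le ap\le\tfrac{3\mu}2,\quad \tfrac\mu2\le a'q\le\tfrac{3\mu}2 .
\end{equation}

\begin{algorithm}[H]
\caption{Path-following Newton method for the Lagrange optimality system.}\label{alg}
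\begin{algorithmic}[1]
\STATE Set $x=y$, $\lambda=0$, $\mu=\alpha\max\{\alpha,\|Ey\|_\infty\}$, $p=\mu/\alpha+Ey/2$ and
$q=\mu/\alpha-Ey/2$.
\STATE Solve the Newton system
\begin{equation}\label{newton}
\begin{aligned}
 d_x+\ET d_\lambda&=0, & a\,d_p-p\,d_\lambda&=\mu/2-ap,\\
 Ed_x-d_p+d_q&=0, & a'd_q+q\,d_\lambda&=\mu/2-a'q .
\end{aligned}
\end{equation}
\STATE Set $M=\max\{\|d_pd_\lambda\|_\infty,\|d_qd_\lambda\|_\infty\}$ and $t=1/\max\{1,4M/\mu\}$.
\STATE Add $t(d_x,d_\lambda,d_p,d_q)$ to $(x,\lambda,p,q)$, replace $\mu$ by $(1-t/2)\mu$, and return to Step 2.
\end{algorithmic}
\end{algorithm}

Eliminating $d_p$ and $d_q$ from \eqref{newton} gives
\begin{equation}\label{reduced}
 d_x+\ET d_\lambda=0,\qquad Ed_x=Rd_\lambda+w,
\end{equation}
where
\begin{equation*}
 R=\frac pa+\frac q{a'},\qquad w=\frac{\mu/2-ap}{a}-\frac{\mu/2-a'q}{a'} .
\end{equation*}
We regard $R$ also as a diagonal matrix. Since $R>0$, the system has a unique solution. With
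$G=cR(I+cR)^{-1}$, its second equation reads $(I-G)Ed_x-c^{-1}Gd_\lambda=(I-G)w$. So the matrix is that
of \cite[Sect.~4.2]{JT}, with a diagonal $G$ strictly between $0$ and $I$ in place of a generalized
Jacobian.

\begin{lemma}\label{lem:nbhd}
Every iterate satisfies \eqref{nbhd}. So does every point $(x,\lambda,p,q,\mu)$ on the segment between
two consecutive iterates.
\end{lemma}
\begin{proof}
The starting point satisfies \eqref{nbhd}, and the linear equations are preserved. At step length
$t'\in[0,t]$ the parameter is $\mu'=(1-t'/2)\mu$, and the product $ap$ differs from $\mu'$ by
\begin{equation*}
 \big|(1-t')(ap-\mu)-t'^2d_pd_\lambda\big|\le(1-t')\mu/2+t'\mu/4=\mu'/2 .
\end{equation*}
The same holds for $a'q$. The products stay positive, so by continuity the factors do too.
\end{proof}

The next lemma provides a stopping criterion, valid for all data.
\begin{lemma}\label{lem:error}
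Under \eqref{nbhd} we have $\|x-\bar x\|^2\le6n\mu$ and
$\|x-\bar x\|_\infty\le\delta(\mu):=12\sqrt{\mu\log n}$.
\end{lemma}
\begin{proof}
Let $\bar\lambda$ be a multiplier for $\bar x$, and put $u=x-\bar x=-\ET(\lambda-\bar\lambda)$. On each
edge $(\bar\lambda-\lambda)E\bar x\ge0$, and therefore
\begin{equation}\label{edge}
 (\lambda-\bar\lambda)Eu\ge(\lambda-\bar\lambda)(p-q)\ge-ap-a'q\ge-3\mu .
\end{equation}
Summing over the at most $2n$ edges gives the first bound. For even $k$, the divided difference of
$s\mapsto s^{k-1}$ at $u_i,u_j$ lies between $0$ and $(k-1)(u_i^{k-2}+u_j^{k-2})$. By \eqref{edge} and
H\"older's inequality,
\begin{equation*}
 \|u\|_k^k=-\big(\lambda-\bar\lambda,E(u^{k-1})\big)\le12k\mu\sum_iu_i^{k-2}\le12k\mu\,n^{2/k}\|u\|_k^{k-2}.
\end{equation*}
Taking $k=2\lceil\log n\rceil\le4\log n$ gives $\|u\|_\infty^2\le48e\,\mu\log n\le\delta(\mu)^2$.
\end{proof}

To round an iterate, let $\mo=\{e:|(Ex)_e|\le2\delta(\mu)\}$ and let $\mi$ be its complement. Solve
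\begin{equation}\label{round}
 \lambda^+_\mi=\alpha\operatorname{sign}(Ex)_\mi,\qquad
 x^++E_\mo^{\rm T}\lambda^+_\mo=y-E_\mi^{\rm T}\lambda^+_\mi,\qquad E_\mo x^+=0 .
\end{equation}
This is the active set step for an $\ell^1$ penalty, cf.\ \cite[Sect.~4.3]{JT}. The multiplier
$\lambda^+_\mo$ need not be unique, but $x^+$ is: it is the average of $y-E_\mi^{\rm T}\lambda_\mi^+$
over each connected component of $(V,\mo)$. Let $\gamma$ be the smallest nonzero entry of $|E\bar x|$,
with $\gamma=\infty$ if there is none. By Lemma~\ref{lem:error}, if $4\delta(\mu)<\gamma$, then $\mo$ is
the zero set of $E\bar x$ and the signs on $\mi$ are correct. Thus
\begin{equation}\label{exact}
 x^+=\bar x\qquad\text{whenever }4\delta(\mu)<\gamma .
\end{equation}

\subsection{The number of Newton steps}
\begin{lemma}\label{lem:length}
Let $\tau>0$, $s=s(\tau)$ and $\mu_*=\tau^2/\big(2304(\log n+\sqrt s)\big)$. The step length satisfies
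\begin{itemize}
\item[{\rm(a)}] $1/t\le34+8192\,\alpha^4/\mu^2$ for every $\mu$;
\item[{\rm(b)}] $1/t\le130\,s$ if $\mu\le\mu_*$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\kappa=\min\{a,a'\}\le\alpha$. The numbers $\mu/2-ap$ and $\mu/2-a'q$ lie in $[-\mu,0]$. Hence
\begin{equation}\label{Rw}
 R\ge\frac{\mu}{2\kappa^2},\qquad |w|\le\frac\mu\kappa,\qquad \frac{w^2}{R}\le2\mu .
\end{equation}
By \eqref{newton},
\begin{equation*}
 |d_pd_\lambda|\le Rd_\lambda^2+\frac\mu\kappa|d_\lambda|
 \le Rd_\lambda^2+\sqrt{2\mu Rd_\lambda^2}\le2Rd_\lambda^2+\frac\mu2,
\end{equation*}
and likewise for $d_q$. Put $X=\|d_x\|_\infty$. With \eqref{reduced} and \eqref{Rw} we obtain
\begin{equation}\label{tQ}
 \frac1t\le2+\frac8\mu\|Rd_\lambda^2\|_\infty,\qquad Rd_\lambda^2\le\frac{8X^2}{R}+4\mu .
\end{equation}

(a) We have $(I+\ET R^{-1}E)d_x=\ET R^{-1}w$ and $|w|/R\le2\alpha$. The matrix $\ET R^{-1}E$ is a
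weighted graph Laplacian, so the maximum principle gives $X\le8\alpha$. Since $R\ge\mu/(2\alpha^2)$, the
claim follows from \eqref{tQ}.

(b) Call $e$ a \emph{jump edge} if $|(E\bar x)_e|>\tau$. Since $\delta(\mu)\le\tau/4$, a jump edge has
$|(Ex)_e|\ge\tau/2$, and so $\max\{p_e,q_e\}\ge\tau/2$. Writing $p/a=p^2/(ap)$, and similarly for $q$,
we find that on jump edges
\begin{equation}\label{jump}
 R\ge R_0:=\frac{\tau^2}{6\mu}\ge16\sqrt s,\qquad
 d_\lambda^2\le\frac{8X^2}{R_0^2}+\frac{4\mu}{R_0}.
\end{equation}
Let $P$ be a $\tau$-plateau, and let $F$ be the set of its edges that are not jump edges, so
$|F|\le2s$. On $P$ the first equation of \eqref{reduced} reads $d_x+E_F^{\rm T}(d_\lambda)_F=f$. Here
each $f_i$ is a signed sum of values of $d_\lambda$ on at most four jump edges. Taking the inner product
with $d_x$ and using the second equation gives
\begin{equation*}
 \sum_Pd_x^2+\sum_FRd_\lambda^2=\sum_Pfd_x-\sum_Fw\,d_\lambda .
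\end{equation*}
By the Cauchy--Schwarz inequality, \eqref{Rw} and \eqref{jump},
\begin{equation*}
 \sum_Pd_x^2+\sum_FRd_\lambda^2\le\sum_Pf^2+\sum_F\frac{w^2}R
 \le16s\Big(\frac{8X^2}{R_0^2}+\frac{4\mu}{R_0}\Big)+4s\mu\le\frac{X^2}2+8s\mu .
\end{equation*}
Choosing the plateau on which $|d_x|$ attains its maximum yields $X^2\le16s\mu$. The same inequality
then gives $Rd_\lambda^2\le16s\mu$ on all edges that are not jump edges. On jump edges, \eqref{tQ} and
$R\ge16$ give $Rd_\lambda^2\le12s\mu$. Now (b) follows from \eqref{tQ}.
\end{proof}

\begin{theorem}\label{thm:steps}
There is an absolute constant $C_1$ with the following property. For all $y\in\R^V$ and
$0<\varepsilon\le\tau\le\alpha$, Algorithm~\ref{alg} has
$\|x^k-\bar x\|_\infty\le\delta(\mu_k)\le\varepsilon$ whenever
\begin{equation*}
 k\ge C_1\Big[\log\Big(2+\frac{\|Ey\|_\infty}{\alpha}\Big)
 +\Big(\frac\alpha\tau\Big)^4\big(\log^2n+s(\tau)\big)+s(\tau)\log\frac\tau\varepsilon\Big].
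\end{equation*}
\end{theorem}
\begin{proof}
While $\mu\ge\alpha^2$, Lemma~\ref{lem:length}(a) bounds $t$ below by an absolute constant. This accounts
for the first term. For $\mu\le\alpha^2$, the same estimate shows that $\mu$ is halved within
$O(\alpha^4/\mu^2)$ steps. Summing the geometric series, $\mu\le\mu_*$ holds after $O(\alpha^4/\mu_*^2)$
further steps. This is the second term. From then on $\delta(\mu)\le\tau$, and by
Lemma~\ref{lem:length}(b) each step multiplies $\mu$ by at most $1-1/(260s(\tau))$. This gives the third
term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tau$ from Theorem~\ref{thm:plateau}. In case (N1) that theorem holds conditionally on $\xi''$,
hence also for the original noise. By a union bound there is an integer $s_0=O(\log n)$ such that
$s(\tau)\le s_0$ with probability at least $1-1/(3n)$. By Chebyshev's inequality,
$\|Ey\|_\infty=O(n)$ with probability at least $1-1/(3n)$. On these events Theorem~\ref{thm:steps},
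applied with $\min\{\varepsilon,\tau\}$, gives $\delta(\mu_k)\le\varepsilon$ for
$k\ge C\log n\log(n/\varepsilon)$. This proves (a).

For (b) we bound $\gamma$ from below. Suppose that $s(\tau)\le s_0$, and let $P$ be a $0$-plateau. Every
edge leaving $P$ carries the multiplier $\pm\alpha$. Summing \eqref{flux} over $P$ shows that $\bar x$
equals
\begin{equation*}
 Y(P,k)=\frac1{|P|}\Big(\sum_{i\in P}y_i-\alpha k\Big)
\end{equation*}
on $P$, for an integer $|k|\le4s_0$. So a finite $\gamma$ is one of the numbers $|Y(P,k)-Y(P',k')|$,
where $P$ and $P'$ are disjoint adjacent connected sets of at most $s_0$ pixels. There are at most
$2n(s_016^{s_0})^2(8s_0+1)^2=n^{O(1)}$ such quadruples $(P,k,P',k')$. For each fixed quadruple the
difference is normal with variance at least $\sigma^2/s_0$, because the covariance of $y$ dominates
$\sigma^2I$. Hence there is a constant $C'$ such that, with probability at least $1-1/(3n)$, all these
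numbers exceed $n^{-C'}$. Now take $\varepsilon=n^{-C'}/4$ in the previous paragraph and apply
\eqref{exact}.
\end{proof}

\subsection{Examples}
The first example shows that (N2) covers the usual cartoon model. The second shows that no
polylogarithmic bound for Algorithm~\ref{alg} holds for all data.

\begin{example}\label{ex:cartoon}
Let $\Gamma\subset[0,1]^2$ be a finite union of Lipschitz graphs. Let $\hat g$ be a bounded function on
$[0,1]^2$ that has one modulus of continuity along all segments that miss $\Gamma$, and let
$g_i=\hat g(i/N)$. For any $\varrho>0$ and all large $N$, each pixel of $\Sigma$ is within distance one
of $N\Gamma$. So the condition on $\Sigma$ in (N2) holds with $\theta=1$ and $K=K(\Gamma)$.
Theorem~\ref{thm:main} applies, for all large $N$, to white noise of any level and to any $\alpha$.
\end{example}

The next construction forces the iterates past many sharp turns, one at a time. Todd and Ye \cite{TY}
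proved a lower bound in the same spirit for linear programming.

\begin{proposition}\label{prop:lower}
Let $\alpha=1$ and $m=\lfloor(N/(6\cdot10^8))^{1/3}\rfloor\ge1$. There are an image with
$\|y\|_\infty\le2$ and an index $k\ge m$ such that Algorithm~\ref{alg} has
$\|x^k-\bar x\|_\infty\ge1/(48000N)$.
\end{proposition}
\begin{proof}
All rows of $y$ will be equal. By uniqueness in \eqref{newton}, all rows of each iterate are then equal,
and $\lambda=0$, $p=q$ on the vertical edges. So we consider one row, with edges $1,\dots,N-1$ and
$(Ex)_i=x_{i+1}-x_i$. Put
\begin{equation*}
 D=3\cdot10^8m^2,\qquad \hat\mu=\frac1{1200N^2},\qquad \beta=\frac{\hat\mu N}{40},\qquad
 h_j=\beta D\sum_{i=1}^j\Big(1+\frac im\Big).
\end{equation*}
Note that $mD\le N/2$ and $h_m\le2\beta mD<1$. Let $\nu_{jD}=1-h_j$ for $1\le j\le m$, let $\nu_i=-0.9$
on all other edges, and let $y=\ET\nu$. Then $\bar x=0$, with multiplier $\nu$.

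\emph{Structure of the iterates.} Consider a point satisfying \eqref{nbhd} with $\mu\le\hat\mu$. Put
$u=\lambda-\nu$ and $u_0=u_N=0$. Then $x_i=u_i-u_{i-1}$, and $(Ex)_i$ is the second difference of $u$.
Summing \eqref{edge} along the row gives $\sum_ix_i^2\le3N\mu$, so $|u_i|\le N\sqrt{3\mu}\le1/20$. On
the edges with $\nu_i=-0.9$ we therefore have $a\ge1.85$ and $a'\le0.15$, which gives
\begin{equation}\label{concave}
 (Ex)_i=p_i-q_i\le-2\mu .
\end{equation}
On the edge $jD$ we have $(Ex)_{jD}\le p_{jD}$ and $a_{jD}=h_j-u_{jD}$. Define
\begin{equation*}
 A_j=\frac{m}{\beta D}(h_j-u_{jD})\ge0,\qquad F_j=\frac m\beta\,p_{jD}>0,\qquad 1\le j\le m,
\end{equation*}
and $A_0=0$. By \eqref{concave},
$u_{(j+1)D}-2u_{jD}+u_{(j-1)D}=\sum_{|i|<D}(D-|i|)(Ex)_{jD+i}\le Dp_{jD}$ for $1\le j<m$. Hence
\begin{equation}\label{pegs}
 A_{j+1}-2A_j+A_{j-1}\ge1-F_j\quad(1\le j<m),\qquad
 A_jF_j\le\frac{3\hat\mu m^2}{2\beta^2D}<\frac1{100}\quad(1\le j\le m).
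\end{equation}
Let $j^*$ be the largest index with $A_j\le1/10$. Where $A_j>1/10$ we have $F_j<1/10$, so for $j<m$ the
second difference of $A$ is positive there. Consequently $A_j\le1/10$ for all $j\le j^*$, and $A$ is
increasing on $[j^*,m]$. By \eqref{pegs}, $F_j\ge4/5$ for $1\le j<j^*$.

\emph{The first iterate with $\mu\le\hat\mu$ has $j^*=m$.} This iterate exists by
Lemma~\ref{lem:length}, and it has $\mu>\hat\mu/2$. Suppose that $j^*<m$. Then $A_m\ge A_{m-1}$, so
$u_{mD}-u_{(m-1)D}\le2\beta D$. By \eqref{concave}, $x_{mD}\le2\beta$. Since $F_m<1/10$, it follows that
$x_{mD+1}\le3\beta$. With $N'=N-mD\ge N/2$, \eqref{concave} now gives
\begin{equation*}
 u_N\le2\beta mD+3\beta N'-\mu N'(N'-1)\le3\beta N-\hat\mu N^2/10<0,
\end{equation*}
which is a contradiction.

\emph{Each later step lowers $j^*$ by at most one.} Otherwise the index $j=j^*-1$ has $F_j\ge4/5$ before
the step and $A_j>1/10$ after it. At the midpoint of the step $A_jF_j\ge1/50$. This contradicts
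Lemma~\ref{lem:nbhd} and \eqref{pegs}.

After $m-1$ further steps we thus still have $A_1\le1/10$. Then $x_1+\dots+x_D=u_D\ge\beta D$, and so
$\|x\|_\infty\ge\beta=1/(48000N)$.
\end{proof}

\section{Conclusion}
For anisotropic total variation denoising with a fixed parameter, we have shown that a standard
path-following Newton method on the Lagrange optimality system needs $O(\log^2n)$ steps with high
probability under (N1) or (N2), and $\Omega(n^{1/6})$ steps in the worst case. The operator $E$ is not
surjective and the multiplier need not be unique. What controls the method is the size of the plateaus
of the primal solution.

The constants are far too large to predict practical iteration counts, and in case (N2) both $C$ and
$\varrho$ depend on the correlation length in Theorem~\ref{thm:AHP}. Two natural cases are not proved
here. The first is white noise with an arbitrary clean image. There the factor $\Delta/\rho_0$ in
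Lemma~\ref{lem:step} is of order $\log\ell$, so our argument fails by a logarithm; the conclusion of
Proposition~\ref{prop:interval} is all that is missing. The second is the usual isotropic discretization
of the total variation, for which the comparison principle of Section~\ref{sec:prox} is not available.

\end{document}
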